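\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\1}{{\mathbf 1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ud}{{\rm d}}
\newcommand{\Prm}{{\rm P}}
\newcommand{\Jrm}{{\rm J}}
\newcommand{\Rv}{{\rm Rv}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\begin{frontmatter}

\title{Markov chains, Fatou's lemma, and regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Dyszewski and Mika for the tail of the stationary distribution of a Feller chain on a separable Banach space. The chain has regularly varying, multiplicatively dominated transitions, satisfies a single-jump condition, and has a contractive tail chain. The proof combines Fatou's lemma with a drift inequality for one bounded test function.

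As printed, their theorem holds vacuously, because its two conditions on a Lyapunov function contradict each other for such chains. We use neither condition. Under their monotonicity assumption for a set $K$, we prove the formula on $K$ provided that the limit measure does not charge $\partial K$. This proviso cannot be omitted.

If the domination extends to starting points of bounded norm, the same proof shows, without monotonicity, that the whole stationary distribution is regularly varying.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{The synopsis}

A Markov chain that contracts on average, but occasionally makes a large jump, inherits its heavy tail from the jumps. The basic example is the affine recursion with a regularly varying additive term, studied by Grincevi\v{c}ius~\cite{Gri} and Grey~\cite{Grey}. Multivariate versions were obtained by Hay et al.~\cite{HRR} and by Buraczewski et al.~\cite{BDM}; in the latter work the limit measure appears as a series indexed by the time elapsed since the jump. Damek and Dyszewski~\cite{DD} treated real recursions whose multiplicative and additive terms have comparable tails.

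Dyszewski and Mika~\cite{DM} posed the problem for a general transition kernel on a Banach space, using the $M_0$-convergence of Hult and Lindskog~\cite{HL} and a tail chain in the spirit of Resnick and Zeber~\cite{RZ}. Their main result, \cite[Theorem~3.10]{DM}, describes the tail of the stationary distribution on a set $K$ with respect to which the chain is monotone. Their argument first establishes regular variation at every finite time. It then bounds the stationary tail by means of a supersolution for a $k_0$-step chain and a monotone coupling. Finally, it interchanges the limits in time and space using Harris' theorem with a geometric rate.

Our aim is to reach the formula without these steps, working only with one transition from stationarity. Fatou's lemma shows that the expected limit measure is a lower bound. The stationarity equation for one test function then shows that no mass was lost in that inequality.

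The ingredients have precedents. Equilibrium identities were used to study stationary tails by Borovkov and Korshunov~\cite{BK}, and supermartingales built from the tail of the jumps appear in Denisov and Wachtel~\cite{DW}. Our test function is a dual form of the truncated supersolution in \cite[Proposition~5.2]{DD}, which in turn follows~\cite{Grey}. The splitting of the tail of a product is classical in the theory of convolution equivalence~\cite{Cline}. Deducing convergence from equality in Fatou's inequality is the idea behind Scheff\'e's lemma.

\subsection{The contributions and organization of the article}

Section~\ref{sec:mrv} fixes the notation and proves the version of Fatou's lemma that we need.

Section~\ref{sec:MC} contains the proof. We first observe that the hypotheses of \cite[Theorem~3.10]{DM} are inconsistent (Proposition~\ref{prop:V}). This proves the printed statement, but says nothing about any chain. We therefore discard all hypotheses involving the Lyapunov function and keep the assumptions of~\cite{DM} on the kernel and its tail chain (Assumption~\ref{as:kernel}). Theorem~\ref{thm:main} then gives the limit formula on $K$ for every stationary distribution, if the chain is monotone and the limit measure does not charge $\partial K$. It also gives regular variation on the whole space if monotonicity is replaced by a uniform tail bound on a ball. Corollary~\ref{cor:K} gives conditions under which the restriction of the stationary distribution to $K$ is itself regularly varying. No result of~\cite{DM} is used.

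Section~\ref{sec:ex} shows by two examples that, once the inconsistency is removed, the side conditions in these statements cannot simply be dropped.

\section{Multivariate regular variation}\label{sec:mrv}

Let $(\Vcal,\|\cdot\|)$ be a real separable Banach space with closed unit ball $\Bcal$, and put $\Vcal_0=\Vcal\setminus\{0\}$. We write $m(f)=\int f\,\ud m$. The class $\Ccal_0$ consists of the bounded continuous functions that vanish near the origin, and $\Ccal_0^u$ of its nonnegative members that are uniformly continuous on bounded sets. The space $M_0$ consists of the Borel measures on $\Vcal_0$ that are finite on sets bounded away from the origin. Convergence in $M_0$ means convergence of the integrals of all $f\in\Ccal_0$.

\begin{df}
A finite measure $\lambda$ on $\Vcal$ belongs to $\Rv(\alpha,m)$ if $m(\Bcal^c)=1$ and $t\lambda(b_t\,\cdot)\to m$ in $M_0$ for some function $b$ that is regularly varying with index $1/\alpha$.
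\end{df}

We use two standard facts \cite[Theorems~2.4 and~3.1]{HL}. First, if $m_u\to m$ in $M_0$, then $\liminf m_u(G)\ge m(G)$ for open $G\subseteq\Vcal_0$, and $m_u(A)\to m(A)$ for Borel sets $A$ bounded away from the origin with $m(\partial A)=0$. Second, if $\lambda\in\Rv(\alpha,m)$, then $m(sA)=s^{-\alpha}m(A)$ for $s>0$, the function $u\mapsto\lambda(u\Bcal^c)$ is regularly varying with index $-\alpha$, and $\lambda(u\,\cdot)/\lambda(u\Bcal^c)\to m$ in $M_0$ as $u\to\infty$.

The next lemma is a variant of Fatou's lemma for varying measures~\cite{Ser,FKZ}.

\begin{lem}\label{lem:fatou}
Let $m_u$ and $m$ be Borel measures on $\Vcal_0$ such that
\begin{equation}\label{eq:lsc}
\liminf_{u\to\infty}m_u(G)\ge m(G)\qquad\text{for every open }G\subseteq\Vcal_0 .
\end{equation}
Let $h_u,h\ge0$ be measurable and suppose that $\liminf_{u\to\infty,\,y'\to y}h_u(y')\ge h(y)$ for $m$-almost every $y$. Then $\liminf_{u\to\infty}m_u(h_u)\ge m(h)$.
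\end{lem}

\begin{proof}
Fix $s>0$ and let $G_k$ be the interior of $\bigcap_{u\ge k}\{h_u>s\}$. The sets $G_k$ increase, and their union contains $m$-almost every point of $\{h>s\}$. Hence $\liminf_u m_u(h_u>s)\ge\sup_k m(G_k)\ge m(h>s)$. Integrate over $s$ and apply the ordinary Fatou lemma.
\end{proof}

\section{Markov chains}\label{sec:MC}

Let $\Prm$ be a transition kernel on $\Vcal$ with the Feller property, that is, $\Prm f$ is continuous whenever $f$ is bounded and continuous. We write $X_1^x$ for a random element with law $\Prm(x,\cdot)$, and $\Prm_u(y,\cdot)=\Prm(uy,u\,\cdot)$ for the law of $X_1^{uy}/u$.

\subsection{Heavy-tailed transition kernel}

The following conditions are Assumptions~3.1 and~3.8(ii) of~\cite{DM}. They are in force throughout this section.

\begin{as}\label{as:kernel}
For some $x_0\in\Vcal$, let $\xi,\xi'$ be independent copies of $\|X_1^{x_0}\|$ and put $\Fb(u)=\Pbb[\xi>u]$. We have $\E[\xi^\alpha]<\infty$ and $t\Fb(a_t)\to1$, where $\alpha>0$ and $a$ is positive, non-decreasing and regularly varying with index $1/\alpha$. Moreover:
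\begin{itemize}
\item[(i)] \textbf{Innovations:} For each $x$, $t\Prm(x,a_t\,\cdot)\to\nu_x$ in $M_0$, with $\nu_x(\Bcal^c)>0$.
\item[(ii)] \textbf{Asymptotic stability:} For a transition kernel $\Jrm$ and each $y$, $\Prm_u(y,\cdot)\to\Jrm(y,\cdot)$ weakly as $u\to\infty$. If $f\in\Ccal_0^u$, then $\Prm_uf\to\Jrm f$ uniformly on bounded sets.
\item[(iii)] \textbf{Multiplicative domination:} For some $C>0$, we have $\Prm(x,u\Bcal^c)\le C\Fb(u/\|x\|)$ whenever $\|x\|>C$ and $u>0$.
\item[(iv)] \textbf{Single jumps:}
$\displaystyle\lim_{N\to\infty}\limsup_{t\to\infty}t\Pbb[\xi\xi'\ge a_t,\ N<\xi<a_t/N]=0$.
\item[(v)] \textbf{Contractivity:} $\rho_*=\sup_{\|\theta\|=1}\int\|y\|^\alpha\,\Jrm(\theta,\ud y)<1$.
\end{itemize}
\end{as}

We restate these conditions in the form in which they will be used. Choose $n$ with $a_n\le u<a_{n+1}$, so that $n\Fb(u)\to1$. By (i) and the facts recalled in Section~\ref{sec:mrv},
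\begin{equation}\label{eq:nu}
\frac{\Prm(x,u\,\cdot)}{\Fb(u)}\to\nu_x\quad\text{in }M_0,
\qquad
\frac{\Fb(u/z)}{\Fb(u)}\to z^\alpha\quad(z\ge0),
\end{equation}
where $\Fb(\infty)=0$. By monotonicity, the second convergence is uniform for bounded $z$. Since $\Fb>0$, the ratio $\Fb(u/z)/\Fb(u)$ is also bounded in $u>0$ for each fixed $z$.

Put $H_N(u)=\Pbb[\xi\xi'>u,\ \xi>N,\ \xi'>N]$. This is at most the probability in (iv) with $t=n$, plus $\Pbb[\xi\ge a_n/N]\Fb(N)$. Since $N^\alpha\Fb(N)\to0$,
\begin{equation}\label{eq:H}
\lim_{N\to\infty}\limsup_{u\to\infty}H_N(u)/\Fb(u)=0 .
\end{equation}
If $\eta$ is independent of $\xi$ and $\Pbb[\eta>s]\le b\Fb(s)$ for all $s>0$, conditioning on $\xi$ gives
\begin{equation}\label{eq:comp}
\Pbb[\xi\eta>u,\ \xi>N,\ \eta>N]\le bH_N(u).
\end{equation}

Finally, the Feller property and (ii) imply that
\begin{equation}\label{eq:joint}
\Prm_u(y',\cdot)\to\Jrm(y,\cdot)\quad\text{weakly, as }u\to\infty\text{ and }y'\to y .
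\end{equation}
Indeed, for $f\in\Ccal_0^u$ the continuous functions $\Prm_uf$ converge locally uniformly, so $\Prm_uf(y')\to\Jrm f(y)$. This extends to every bounded Lipschitz $f$, because $f-f(0)$ is uniformly within $\epsilon$ of $(f-f(0)-\epsilon)^+-(f(0)-f-\epsilon)^+$.

\subsection{The theorem of Dyszewski and Mika}

Let $\pi$ be any stationary distribution of $\Prm$, and let $(Z_j^y)_{j\ge0}$ be the tail chain, that is, the chain with kernel $\Jrm$ started at $y$. Define measures on $\Vcal_0$ by
\[
m_u=\frac{\pi(u\,\cdot)}{\Fb(u)},\qquad
\nu=\int\nu_x\,\pi(\ud x),\qquad
\mu=\sum_{j=0}^\infty\int\Pbb[Z_j^y\in\cdot]\,\nu(\ud y).
\]
We do not yet know that $\nu$ or $\mu$ belongs to $M_0$. Both are, however, countable sums of finite measures: split $\Vcal_0$ into annuli $A$, and the points $x$ according to the integer part of $\nu_x(A)$. From (ii) we get $\Jrm(sy,s\,\cdot)=\Jrm(y,\cdot)$ and $\Jrm(0,\cdot)=\delta_0$. Consequently,
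\begin{equation}\label{eq:mu}
\mu(sA)=s^{-\alpha}\mu(A),\qquad \mu(f)=\nu(f)+\mu(\Jrm f)
\end{equation}
for $s>0$ and measurable $f\ge0$ with $f(0)=0$.

Call a nonempty open set $K$ \emph{admissible} if $0\notin\operatorname{cl}(K)$ and $sK\subseteq K$ for $s\ge1$. Its gauge is $\rho_K(x)=\inf\{r>0:rx\in K\}\in(0,\infty]$. We work with the reciprocal $g=1/\rho_K$, which is finite, positively homogeneous, and satisfies $\{g>s\}=sK$ for $s>0$. The monotonicity condition \cite[Assumption~3.8(i)]{DM} reads
\begin{equation}\label{eq:mono}
g(y)\le g(x)\quad\Longrightarrow\quad\Prm(y,rK)\le\Prm(x,rK)\ \text{ for all }r>0 .
\end{equation}

Theorem~3.10 of~\cite{DM} assumes Assumption~\ref{as:kernel}, condition~\eqref{eq:mono} and $\pi(K)>0$. It also requires a function $V\colon\Vcal\to[0,\infty)$, with a minorization condition on one of its sublevel sets, such that
\begin{equation}\label{eq:V}
\E[V(X_1^x)]\le\gamma V(x)+\kappa\quad(x\in\Vcal),
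\qquad
\inf_{\|x\|\ge a_t}V(x)\ge C_Vt\quad(t\ge1),
\end{equation}
where $\gamma\in(0,1)$ and $\kappa,C_V>0$. Its conclusion is that $\pi(\cdot\cap K)\in\Rv(\alpha,\mu_\infty)$, where $\mu_\infty$ is determined by $\mu_\infty(f\1_K)=L_\infty\mu(f\1_K)$ for $f\in\Ccal_0$, and $L_\infty$ is a normalizing constant. In~\cite{DM} this conclusion is read off from the limit formula
\begin{equation}\label{eq:target}
\lim_{t\to\infty}t\int(f\1_K)(x/a_t)\,\pi(\ud x)
=\sum_{j=0}^\infty\iint\E\big[(f\1_K)(Z_j^y)\big]\,\nu_x(\ud y)\,\pi(\ud x),
\end{equation}
whose right-hand side is $\mu(f\1_K)$.

\begin{prop}\label{prop:V}
Under Assumption~\ref{as:kernel}, no function $V$ satisfies~\eqref{eq:V}. In particular, \cite[Theorem~3.10]{DM} holds vacuously.
\end{prop}

\begin{proof}
The first condition in~\eqref{eq:V} makes $\E[V(X_1^{x_0})]$ finite. The second, together with $\Fb(a_t)\sim1/t$, gives
\[
\E[V(X_1^{x_0})]\ge C_V\int_1^\infty\Pbb[V(X_1^{x_0})\ge C_Vt]\,\ud t\ge C_V\int_1^\infty\Fb(a_t)\,\ud t=\infty .\qedhere
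\]
\end{proof}

The second condition in~\eqref{eq:V} is what justifies the interchange of limits in~\cite{DM}. In the rest of the section we prove~\eqref{eq:target} without any function $V$.

\subsection{The lower bound}

One half of the result needs nothing beyond Assumption~\ref{as:kernel}.

\begin{prop}\label{prop:lower}
For every open $G\subseteq\Vcal_0$ we have $\liminf_{u\to\infty}m_u(G)\ge\mu(G)$.
\end{prop}

\begin{proof}
Suppose that a measure $m$ satisfies~\eqref{eq:lsc}. By stationarity,
\[
m_u(G)=\int_{\|x\|\le\sqrt u}\frac{\Prm(x,uG)}{\Fb(u)}\,\pi(\ud x)+\int_{\|y\|>1/\sqrt u}\Prm_u(y,G)\,m_u(\ud y).
\]
By~\eqref{eq:nu} and Fatou's lemma, the first term has lower limit at least $\nu(G)$. By~\eqref{eq:joint} and Lemma~\ref{lem:fatou}, the second has lower limit at least $\int\Jrm(y,G)\,m(\ud y)$. Thus $\nu+m\Jrm$ also satisfies~\eqref{eq:lsc}. Starting from $m=0$, we obtain~\eqref{eq:lsc} for every partial sum of the series defining $\mu$, and hence for $\mu$.
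\end{proof}

\subsection{A bounded test function}

It remains to bound one number, $\limsup_u m_u(K)$, from above. Either of the following conditions is enough.

\begin{as}\label{as:K}
One of the following holds.
\begin{itemize}
\item[(M)] \textbf{Monotonicity:} $K$ is admissible, \eqref{eq:mono} holds, and $\mu(\partial K)=0$.
\item[(U)] \textbf{Uniform domination:} For some $C'$, we have $\Prm(x,u\Bcal^c)\le C'\Fb(u)$ whenever $\|x\|\le C$ and $u>0$.
\end{itemize}
\end{as}

\begin{example}
Let $X_1^x=Ax+B$, with a random linear operator $A$. Since $\|Ax+B\|\le(1+\|x\|)(\|A\|+\|B\|)$, condition (U) holds as soon as $\Pbb[\|A\|+\|B\|>u]=O(\Fb(u))$. This is the case in both examples of \cite[Section~3.1]{DM}.
\end{example}

Under (U) we run the argument with $K=\Bcal^c$, so that $g=\|\cdot\|$. Here too $\mu(\partial K)=0$: a countable sum of finite measures cannot charge all the spheres $s\,\partial K$, so by homogeneity $\mu$ charges none. Condition (M) is invariant under dilations of $K$, and we shall prove the result for all dilates at once. We may therefore assume in both cases that $K$ is at distance $1$ from the origin. Then $g\le\|\cdot\|$ and $\sup_{\|\theta\|=1}g(\theta)=1$.

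The next lemma is the only point of the argument where the two cases differ.

\begin{lem}\label{lem:step}
Under Assumption~\ref{as:K} there are $M\ge1$, $C_1$ and $q<1$ such that, with $r(x)=\max\{g(x),M\}$ and $\eta_x=g(X_1^x)/r(x)$,
\[
\Pbb[\eta_x>s]\le C_1\Fb(s)\quad(x\in\Vcal,\ s>0),
\qquad
\E[\eta_x^\alpha]\le q\quad\text{if }g(x)\ge M .
\]
\end{lem}

\begin{proof}
For $\|x\|>C$ put $\zeta_x=\|X_1^x\|/\|x\|$. By (iii), $\Pbb[\zeta_x>s]\le C\Fb(s)$. The function $f(y)=(\min\{\|y\|^\alpha,N\}-1/N)^+$ belongs to $\Ccal_0^u$, and
\[
\E[\zeta_x^\alpha]\le\Prm_{\|x\|}f(x/\|x\|)+1/N+C\,\E[(\xi^\alpha-N)^+].
\]
Using (ii) and (v), and then letting $N\to\infty$, we get $\limsup_{\|x\|\to\infty}\E[\zeta_x^\alpha]\le\rho_*$.

Under (U), take $q\in(\rho_*,1)$ and $M$ large. The claim follows because $\eta_x\le\zeta_x$ for $\|x\|>C$, while $\eta_x\le\|X_1^x\|$ for $\|x\|\le C$.

Under (M), choose $z$ with $g(z)=1$ and $\|z\|$ so close to $1$ that $\rho_*\|z\|^\alpha<1$. Let $r=r(x)$. Since $g(x)\le g(rz)$, condition~\eqref{eq:mono} says that $\eta_x$ is stochastically dominated by $g(X_1^{rz})/r\le\|z\|\zeta_{rz}$. The claim follows with $q\in(\rho_*\|z\|^\alpha,1)$ and $M$ large.
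\end{proof}

For a large constant $T$, to be chosen below, our test function is
\[
w(y)=\Pbb[\xi g(y)>1,\ \xi>T]=\Fb\big(\max\{T,1/g(y)\}\big).
\]
It is an average of indicators of dilates of $K$. Hence, by homogeneity,
\begin{equation}\label{eq:w}
m(w)=m(K)\,\E[\xi^\alpha;\ \xi>T]\qquad\text{for }m=\nu_x,\ \nu,\ \mu .
\end{equation}
Its normalized drift at scale $u$ is
\[
D_u(x)=\frac{w(x/u)-\E[w(X_1^x/u)]}{\Fb(u)} .
\]

\begin{lem}\label{lem:drift}
Under Assumption~\ref{as:K} there are $T,c,C_2>0$ such that:
\begin{itemize}
\item[(a)] if $g(x)\ge M$, then $D_u(x)\ge c\,\1_{\{g(x)\le u/T\}}\,\Fb(u/g(x))/\Fb(u)$ for all $u>0$;
\item[(b)] $D_u(x)\ge-C_2$ for all $x$ and all $u\ge TM$;
\item[(c)] if $\nu_x(\partial K)=0$, then
$\liminf_{u\to\infty}D_u(x)\ge g(x)^\alpha-\E[g(X_1^x)^\alpha]-\nu_x(w)$.
\end{itemize}
\end{lem}

\begin{proof}
Put $c=(1-q)/3$. By~\eqref{eq:H} and~\eqref{eq:nu} we can choose first $N$ and then $T\ge N$ so that, for all $v\ge T$,
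\[
C_1H_N(v)\le c\Fb(v),\qquad \Fb(v/z)\le(z^\alpha+c)\Fb(v)\quad(0\le z\le N).
\]
Take $\xi$ independent of $X_1^x$. If $v=u/r(x)\ge T$, then by~\eqref{eq:comp}
\begin{equation}\label{eq:key}
\begin{split}
\E[w(X_1^x/u)]&=\Pbb[\xi\eta_x>v,\ \xi>T]\\
&\le\E\big[\Fb(v/\eta_x);\ \eta_x\le N\big]+C_1H_N(v)
\le\big(\E[\eta_x^\alpha]+2c\big)\Fb(v).
\end{split}
\end{equation}

Let $g(x)\ge M$. If $v\ge T$, then $w(x/u)=\Fb(v)$, and the right-hand side of~\eqref{eq:key} is at most $(1-c)\Fb(v)$. If $v<T$, then $w(x/u)=\Fb(T)$ is the maximum of $w$, so $D_u(x)\ge0$. This proves (a).

If $g(x)<M$ and $u\ge TM$, the right-hand side of~\eqref{eq:key} is at most $(C_1\E[\xi^\alpha]+2c)\Fb(u/M)\le C_2\Fb(u)$. Together with (a), this proves (b).

For (c), note that $w(x/u)/\Fb(u)\to g(x)^\alpha$. The variable $Y=g(X_1^x)$ satisfies $\Pbb[Y>s]\le b\Fb(s)$ for some $b=b(x)$, and $\Pbb[Y>u]/\Fb(u)\to\nu_x(K)$ by~\eqref{eq:nu}. For every $n>T$,
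\[
\E[w(X_1^x/u)]\le\Pbb[\xi Y>u,\ Y\le n]+\Pbb[\xi Y>u,\ T<\xi\le n]+bH_n(u).
\]
Divide by $\Fb(u)$ and let $u\to\infty$. By bounded convergence, the first two terms tend to $\E[Y^\alpha;\,Y\le n]$ and $\nu_x(K)\E[\xi^\alpha;\,T<\xi\le n]$. Now let $n\to\infty$ and use~\eqref{eq:H} and~\eqref{eq:w}.
\end{proof}

\subsection{Regular variation of the stationary distribution}

By~\eqref{eq:mu}, the integral of $w-\Jrm w$ against $\mu$ should be $\nu(w)$. Stationarity will bound the corresponding integral against $m_u$ by the same number. As the integrand is nonnegative, and bounded below on a shell, $m_u$ has no room for extra mass on that shell.

\begin{thm}\label{thm:main}
Let $\Prm$ be a Feller kernel satisfying Assumption~\ref{as:kernel}, and let $\pi$ be a stationary distribution of $\Prm$.
\begin{itemize}
\item[(a)] If \textup{(M)} holds, then for every $s>0$ we have $\mu(sK)<\infty$ and $m_u(f\1_{sK})\to\mu(f\1_{sK})$ for all bounded continuous $f$. In particular, \eqref{eq:target} holds.
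\item[(b)] If \textup{(U)} holds, then $0<\mu(\Bcal^c)<\infty$ and $t\pi(a_t\,\cdot)\to\mu$ in $M_0$. In particular, $\pi$ is regularly varying with index $\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
We treat both cases together, with $K=\Bcal^c$ in case (b).

\medskip\noindent
\emph{Step 1: the stationarity equation.}
Since $w$ is bounded, $\pi(D_u)=0$. By Lemma~\ref{lem:drift}(a) and (b), for $u\ge TM$,
\[
c\int_{M\le g(x)\le u/T}\frac{\Fb(u/g(x))}{\Fb(u)}\,\pi(\ud x)\le C_2 ,
\]
so $\pi(g^\alpha)<\infty$ by Fatou's lemma. By stationarity, $g(x)^\alpha-\E[g(X_1^x)^\alpha]$ therefore has $\pi$-integral zero. Also $\nu(w)<\infty$, because $\nu_x(K)\le C_1r(x)^\alpha$.

As $\nu(\partial K)\le\mu(\partial K)=0$, Lemma~\ref{lem:drift}(c) applies to $\pi$-almost every $x$. Fatou's lemma, which is applicable by Lemma~\ref{lem:drift}(b), gives
\[
\liminf_{u\to\infty}\int_{g\le\sqrt u}D_u\,\ud\pi\ge-\nu(w).
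\]
The remaining part of $\pi(D_u)$ equals $m_u(h_u)$, where $h_u=(w-\Prm_uw)\1_{\{g>1/\sqrt u\}}$. Hence
\begin{equation}\label{eq:budget}
\limsup_{u\to\infty}m_u(h_u)\le\nu(w).
\end{equation}

\medskip\noindent
\emph{Step 2: one shell.}
Put $K'=(2T)^{-1}K$ and $A=K'\setminus2K'=\{1/(2T)<g\le1/T\}$. Then $\mu(\partial A)=0$, and $K'$ is the disjoint union of the sets $2^kA$, $k\ge0$. By Lemma~\ref{lem:drift}(a), for large $u$,
\[
h_u\ge\delta\1_A,\qquad\text{where }\delta=c\Fb(2T)>0 .
\]
Proposition~\ref{prop:lower}, applied to the interior of $A$, and~\eqref{eq:budget} give $\delta\mu(A)\le\nu(w)$. Thus $\mu(K')=\mu(A)/(1-2^{-\alpha})$ is finite. By~\eqref{eq:w} so is $\mu(w)$, and~\eqref{eq:mu} yields $\mu(w-\Jrm w)=\nu(w)$.

Write $w=\varphi\circ g$, where $\varphi$ is monotone and continuous at $0$. Then $w$ is continuous outside the set $E=\bigcup_s\partial(sK)$, where $s$ runs over the positive rationals and the jump points of $\varphi$. We have $\mu(E)=0$, so~\eqref{eq:mu} shows that $\Jrm(y,E)=0$ for $\mu$-almost every $y$. By~\eqref{eq:joint}, for $\mu$-almost every $y$ with $g(y)>0$,
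\[
(h_u-\delta\1_A)(y')\to(w-\Jrm w-\delta\1_A)(y)\qquad\text{as }u\to\infty,\ y'\to y .
\]
Where $g(y)=0$, the right-hand side is nonpositive. So Proposition~\ref{prop:lower} allows us to apply Lemma~\ref{lem:fatou} to the functions $h_u-\delta\1_A\ge0$ and $h=(w-\Jrm w-\delta\1_A)^+$. It gives
\[
\liminf_{u\to\infty}m_u(h_u-\delta\1_A)\ge\mu(w-\Jrm w)-\delta\mu(A)=\nu(w)-\delta\mu(A).
\]
Subtracting this from~\eqref{eq:budget}, we obtain $\limsup_u m_u(A)\le\mu(A)$.

\medskip\noindent
\emph{Step 3: summing the shells.}
Let $\epsilon>0$ and $\beta\in(2^{-\alpha},1)$. For all large $u$ we have $\pi(uA)\le(\mu(A)+\epsilon)\Fb(u)$ and $\Fb(2u)\le\beta\Fb(u)$, and therefore
\[
m_u(K')=\sum_{k\ge0}\frac{\pi(2^kuA)}{\Fb(u)}\le\frac{\mu(A)+\epsilon}{1-\beta}.
\]
Hence $\limsup_u m_u(K')\le\mu(K')$. Since $m_u(s\,\cdot)=m_{su}(\cdot)\Fb(su)/\Fb(u)$, it follows that $\limsup_u m_u(sK)\le\mu(sK)<\infty$ for every $s>0$. Proposition~\ref{prop:lower} gives the opposite inequality on all open subsets of $sK$. By the portmanteau theorem, the restrictions of $m_u$ to $sK$ converge weakly to the restriction of $\mu$.

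This proves (a), and~\eqref{eq:target} is the case $u=a_t$. In case (b), every $f\in\Ccal_0$ vanishes outside some $s\Bcal^c$, so $m_u\to\mu$ in $M_0$. Finally, $\mu(\Bcal^c)\ge\nu(\Bcal^c)>0$.
\end{proof}

In~\eqref{eq:target} the measure $\pi$ is first rescaled and then restricted to $K$. Regular variation of $\pi(\cdot\cap K)$ reverses this order, and so involves the cone $\Gamma=\bigcup_{s>0}sK$.

\begin{cor}\label{cor:K}
In the setting of Theorem~\ref{thm:main}, let $K$ be any admissible set with $\mu(K)>0$. Suppose that either \textup{(M)} holds and $\Gamma\setminus K$ is bounded, or \textup{(U)} holds and $\mu(\partial\Gamma)=0$. Then $\pi(\cdot\cap K)\in\Rv(\alpha,\mu_\infty)$, where
\[
\mu_\infty=L_\infty\,\mu(\cdot\cap\Gamma),\qquad L_\infty=1/\mu(\Gamma\setminus\Bcal).
\]
In particular, $\mu_\infty(f\1_K)=L_\infty\mu(f\1_K)$ for all $f\in\Ccal_0$.
\end{cor}

\begin{proof}
We show that $m_u(f\1_{K/u})\to\mu(f\1_\Gamma)<\infty$ for nonnegative $f\in\Ccal_0$. In the first case $f\1_{K/u}=f\1_{sK}=f\1_\Gamma$ for small $s$ and $u\ge1/s$, so Theorem~\ref{thm:main}(a) applies. In the second case $sK\subseteq K/u\subseteq\Gamma$ for $u\ge1/s$. By Theorem~\ref{thm:main}(b), all limit points then lie between $\mu(f\1_{sK})$ and $\mu(f\1_\Gamma)$, and we let $s\downarrow0$. The claim follows with the scaling function $b_t=a_{t/L_\infty}$.
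\end{proof}

The condition $\mu(K)>0$ only ensures that the constant $L_\infty$ exists. The set $\Gamma\setminus K$ is bounded, for instance, when $K$ is an open cone with a ball around the origin removed, as in \cite[Figure~1]{DM}.

\section{The role of the side conditions}\label{sec:ex}

Both examples below satisfy every hypothesis of \cite[Theorem~3.10]{DM}, with $V=0$, except the second condition in~\eqref{eq:V}. We take $\Vcal=\mathbb{R}^2$, $\alpha=3$, and a random variable $Y$ with $\Pbb[Y>u]=u^{-3}(1+\log u)^{-2}$ for $u\ge1$. Then $\E[Y^3]<\infty$. If $Y'$ is an independent copy, splitting according to whether $\min\{Y,Y'\}\le\sqrt u$ gives
\[
\Pbb[YY'>u,\ Y>N,\ Y'>N]\le8\,\E[Y^3;\,Y>N]\,\Pbb[Y>u]+\Pbb[Y>\sqrt u]^2 .
\]
Comparing tails as in~\eqref{eq:comp}, we see that~\eqref{eq:H} holds whenever $\Fb(u)\sim\Pbb[Y>u]$. So does (iv), since the probability there is at most $H_N(a_t/2)$.

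\begin{example}
Let $\pi$ be the equal mixture of the laws of $(Y,1)$ and $(0,Y)$, and let $\Prm(x,\cdot)=\pi$ for all $x$. Take $K=\{y:\|y\|>1,\ y_2>0\}$. Conditions~\eqref{eq:mono} and (U) are trivial, and $\Gamma\setminus K$ is bounded. Here $\Jrm(y,\cdot)=\delta_0$, and $\mu=\nu$ is divided equally between the two positive half-axes. Thus $\mu(K)=1/2$, whereas $m_u(K)=1$ for every $u$, and~\eqref{eq:target} fails. Moreover, half of the limit measure of $\pi(\cdot\cap K)=\pi$ lies outside $\Gamma$. Hence the boundary conditions in Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:K} cannot be omitted.
\end{example}

\begin{example}
Let $X_1^x=(Y,U_x)$, where $U_x$ is independent of $Y$, equals $1/(x_1-1)$ with probability
\[
p(x)=(x_1-1)^+(2-x_1)^+(1-|x_2|)^+\le1/4,
\]
and equals $0$ otherwise. The kernel is Feller and dominates $3/4$ of the law of $(Y,0)$, so it has a stationary distribution $\pi$ by Doeblin's theorem. Each $U_x$ is bounded, $\sup_x\Pbb[U_x>u]\le1/u$, and $U_x=0$ for $\|x\|>3$. Hence Assumption~\ref{as:kernel} holds with $x_0=0$ and $\Jrm(y,\cdot)=\delta_0$, and $\mu$ is carried by the positive horizontal half-axis.

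For $K=\{y:y_1>1\}$, condition (M) holds, $\mu(\partial\Gamma)=0$ and $\pi(K)=1$. Under $\pi$ the coordinates are independent, and the second vanishes with probability at least $3/4$. Therefore, for some $c>0$ and all large $u$,
\[
\pi(\{y:y_2>u\})\ge\tfrac34\,\E\big[(Y-1)(2-Y);\ Y<1+1/u\big]\ge cu^{-2}.
\]
So $\pi(\cdot\cap K)=\pi$ is not regularly varying with index $3$, although~\eqref{eq:target} holds. This shows that (U) cannot be omitted from Theorem~\ref{thm:main}(b), nor the boundedness of $\Gamma\setminus K$ from the first case of Corollary~\ref{cor:K}.
\end{example}

\end{document}
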